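\documentclass[12pt]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Pursuit differential game with a surrounded evader]
{On the capture threshold and the value of a fixed duration pursuit game with a surrounded evader}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{differential game; pursuer; evader; integral constraint; encirclement; value of the game}

\begin{abstract}
Finitely or countably many pursuers chase one evader in $\R^d$ by simple motions. The evader has an integral constraint, and each pursuer has an integral or a geometric constraint. The payoff is the distance from the evader to the nearest pursuer at a fixed time. For arbitrary initial positions and resources we find an explicit threshold $\sigma_*$ such that the value is zero exactly when the evader's resource $\sigma$ is at most $\sigma_*$. If the group is finite and $d+1$ pursuers with integral constraints surround the evader in a nondegenerate way, we prove that the value behaves like $\exp(-c/(\sigma^2-\sigma_*^2))$ as $\sigma\downarrow\sigma_*$. We determine $c$ exactly for $d=1$ and within a factor smaller than $2$ for every $d$. In particular, no semialgebraic formula gives the value for a surrounded evader.
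\end{abstract}
\maketitle

\section{Introduction and Preliminaries}

A basic question in the theory of differential games \cite{isa} is how close a group of pursuers can be to an evader at a prescribed time $\theta$. Pashkov and Terekhov \cite{pas} found the value of such a game with two pursuers, and Ganebny et al.\ \cite{gan} studied another one numerically. For larger groups the standard method is that of Ivanov and Ledyaev \cite{iva} and Ibragimov \cite{ibr1}. Integral constraints are treated in \cite{ibr0,ibr2,sf}. Salimi, Ibragimov, Siegmund and Sharifi \cite{siss} considered groups with both integral and geometric constraints; see also the recent paper \cite{abs}.

The method aims to identify the value with the least number $\gamma$ such that the $\gamma$-neighbourhoods of the pursuers' attainability domains cover that of the evader. It relies on the following hypothesis about the initial positions $x_{n0}$ of the pursuers and $y_0$ of the evader.

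\medskip
\textbf{Assumption (A)} \cite{ibr1}. \textit{All $x_{n0}$ lie in one closed half-space whose boundary passes through $y_0$.}
\medskip

This leaves out the case in which cooperation matters most, that of a surrounded evader. In the present paper we drop (A). We use the constraints of the 2014 preprint version of \cite{siss}, where the evader has energy $\sigma^2$ (in the journal version its constraint is geometric). We work in $\R^d$, since a finite group in $\ell_2$ always satisfies (A).

Theorem \ref{thmA} decides, for every position of a finite or countable group, whether the value is zero. For a finite group this happens if and only if
\[
 \sigma^2\le\sigma_*^2=\min_{z\in\R^d}\Big[\frac{\|z-y_0\|^2}{\theta}
 +\max_{i}\Big(\rho_i^2-\frac{\|z-x_{i0}\|^2}{\theta}\Big)_+\Big],
\]
where $i$ runs over the pursuers with integral constraints and $\rho_i^2$ are their energies. So the energies do not add up, as they do when capture at any time counts \cite{ibr3,ibr4}.

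Theorem \ref{thmB} describes the value just above the threshold for a nondegenerate encirclement, which is the open condition (B) of Section 4. The logarithm of the value is of order $-1/(\sigma^2-\sigma_*^2)$. We find the coefficient exactly on the line and within the factor $2d/(d+1)$ in general. It follows that the value is not a semialgebraic function of $\sigma$. Hence neither $\gamma$ nor any finite iteration of maxima and minima of algebraic expressions in finitely many variables can represent it. To our knowledge both theorems are new.

The reason for the exponential is as follows. A surrounded evader may postpone its escape to any scale of the remaining time. The pursuers must keep it enclosed at every scale, and by Hardy's inequality \cite{hlp} each scale costs them energy. The sufficiency part of Theorem \ref{thmA} uses the known parallel strategy \cite[Lemma 3.1]{siss}, and the existence of the value follows from a standard delay argument \cite{fri}. The new ingredients are the evasion strategies and the strategy that maintains the encirclement.

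We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm, $B(a,r)$ for a closed ball, and $a_+=\max\{a,0\}$. Section 2 formulates the problem. Section 3 treats auxiliary games of evasion and encirclement. Section 4 contains the main theorems and an example.

\section{Formulation of the Problem}

Fix $d\ge1$ and $\theta>0$. Let $I$ and $J$ be disjoint index sets whose union is nonempty and at most countable. The pursuers $P_n$, $n\in I\cup J$, and the evader move in $\R^d$ according to
\begin{equation}\label{game}
 \dot x_n=u_n(t),\quad x_n(0)=x_{n0},\qquad \dot y=v(t),\quad y(0)=y_0 .
\end{equation}
The pursuers minimize, and the evader maximizes, the payoff $\inf_n\|x_n(\theta)-y(\theta)\|$.

\begin{definition}[Admissible controls]
Let $\rho_n>0$ and $\sigma>0$. Measurable controls are \emph{admissible} if
\[
 \int_0^\theta\|u_i\|^2dt\le\rho_i^2\ \ (i\in I),\qquad
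 \|u_j(t)\|\le\rho_j\ \ (j\in J),\qquad
 \int_0^\theta\|v\|^2dt\le\sigma^2 .
\]
\end{definition}

The attainability domains at time $\theta$ are $G_i=B(x_{i0},\rho_i\sqrt\theta)$ for $i\in I$, $G_j=B(x_{j0},\rho_j\theta)$ for $j\in J$, and $G=B(y_0,\sigma\sqrt\theta)$ for the evader. Thus $\gamma=\max_{z\in G}\inf_n\dist(z,G_n)$.

\begin{definition}[Admissible strategies]
(a) A \emph{strategy of the pursuers} assigns admissible controls $(u_n)$ to each admissible $v$, in such a way that their restrictions to $[0,t]$ depend only on the restriction of $v$ to $[0,t]$.

(b) A \emph{strategy of the evader} selects an admissible control at time $0$ and replaces it by an admissible continuation at a bounded number of later instants. Whether a replacement has occurred by time $t$, and which continuation was chosen, depend only on the motion on $[0,t]$.
\end{definition}

\begin{definition}[Value of the game]
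Let $\Gamma_1$ be the infimum, over strategies of the pursuers, of the supremum of the payoff over admissible $v$. Let $\Gamma_2$ be the supremum, over strategies of the evader, of the infimum of the payoff over admissible $(u_n)$. If $\Gamma_1=\Gamma_2$, this number is the \emph{value} $\Gamma$.
\end{definition}

\begin{lemma}
The game \eqref{game} has a value.
\end{lemma}

\begin{proof}
By induction on the evader's replacements, any pair of strategies generates a play. Hence $\Gamma_2\le\Gamma_1$.

Divide $[0,\theta]$ into steps of length $h$. Consider the game in which, at each step, the evader announces its control for that step and then the pursuers choose theirs. By backward induction it has a value $\Gamma^h$, and $\Gamma^h\le\Gamma_2$. In \eqref{game} the pursuers can play a nearly optimal strategy of this game against the delayed control $v(t-h)$, taken to be $0$ on $[0,h]$. Since $\|y(\theta)-y(\theta-h)\|\le\sigma\sqrt h$, we get $\Gamma_1\le\Gamma^h+\sigma\sqrt h$. Let $h\to0$.
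\end{proof}

\section{Auxiliary Games}

In this section there are finitely many pursuers, all with integral constraints. Play starts from an arbitrary position at a time $t_0<\theta$. Let $E(t)$ and $E_i(t)$ be the unspent energies of the evader and of $P_i$. Put $s=\theta-t$, $s_0=\theta-t_0$ and $p_i=(y-x_i)/s$. For $z\in\R^d$ define, at the current time,
\[
 r(z)=E-\frac{\|z-y\|^2}{s},\qquad r_i(z)=E_i-\frac{\|z-x_i\|^2}{s},\qquad g_i(z)=r(z)-r_i(z).
\]
Thus $r(z)$ is the energy left to the evader after a straight run to $z$, and $g_i(z)$ is its advantage over $P_i$ there. We have
\begin{equation}\label{aff}
 g_i(z)=E-E_i+s\|p_i\|^2+2(p_i,z-y),\qquad u_i=v+p_i-s\dot p_i .
\end{equation}
For fixed $z$, differentiation gives
\begin{equation}\label{der}
 \dot r(z)=-\|\zeta\|^2,\qquad \dot g_i(z)=\|\zeta-s\dot p_i\|^2-\|\zeta\|^2,
 \qquad\text{where }\zeta=v-\frac{z-y}{s}.
\end{equation}
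We also use the logarithmic time $\tau=\log(s_0/s)$. A prime on a function of time denotes $d/d\tau=s\,d/dt$.

\begin{lemma}[{\cite[Lemma 3.1]{siss}}]\label{par}
Let $X_i=\{z:g_i(z)\le0\}$, computed at time $t_0$. Then $P_i$ has a strategy with $x_i(\theta)=y(\theta)$ whenever $y(\theta)\in X_i$.
\end{lemma}

\begin{proof}
Use $u_i=v+p_i(t_0)$ while the energy lasts. If used up to time $\theta$, this control gives $x_i(\theta)=y(\theta)$. By \eqref{aff} its cost is at most $E_i+g_i(y(\theta))$, computed at $t_0$.
\end{proof}

Next we consider evasion. Suppose that at time $t_0$ a point $z$ satisfies
\begin{equation}\label{start}
 m:=\min\{1,\,r(z),\,\min_i g_i(z)\}>0,
\end{equation}
and let $M\ge1$ be such that $E,E_i\le M^2$. Let the evader \emph{run to $z$}, that is, use the constant control $v=(z-y(t_0))/s_0$. By \eqref{der}, $r=r(z)$ is constant and each $g_i=g_i(z)$ is nondecreasing. Put
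\[
 \xi_i=\sqrt s\,\big(p_i-p_i(t_0)\big),\qquad \chi=\frac{3M^2}{m}\exp(-\tau/2).
\]
Call $P_i$ \emph{quiet} at time $\tau$ if $\|\xi_i\|\le g_i/(16\sqrt r)$.

\begin{lemma}\label{run}
During the run the following hold, whatever the pursuers do.

(a) For every $T>0$ and every nonnegative, nonincreasing, absolutely continuous function $h$ on $[0,T]$,
\[
 \int_0^T h\,g_i'\,d\tau\ge\frac14\int_0^T h\,\|\xi_i\|^2d\tau .
\]

(b) The set of $\tau$ at which $P_i$ is not quiet has measure at most $1024\,r/g_i(t_0)$.

(c) For $\omega\in\R^d$ and $\hat z=z+\sqrt{sr}\,\omega$,
\[
 |g_i(\hat z)-g_i-2\sqrt r\,(\xi_i,\omega)|\le2\chi\|\omega\|g_i,\qquad
 |r(\hat z)-r(1-\|\omega\|^2)|\le2\chi\|\omega\|r .
\]
\end{lemma}

\begin{proof}
(a) This is a weighted Hardy inequality. By \eqref{der},
\[
 g_i'=s\|p_i'\|^2=\|\xi_i'+\tfrac12\xi_i\|^2\ge\tfrac14\|\xi_i\|^2+\tfrac12(\|\xi_i\|^2)' .
\]
Since $\xi_i=0$ at $\tau=0$, integration by parts gives $\int_0^T h(\|\xi_i\|^2)'d\tau\ge0$.

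(b) With $h=g_i^{-2}$, part (a) gives $\int_0^\infty\|\xi_i\|^2g_i^{-2}d\tau\le4/g_i(t_0)$. The integrand exceeds $1/(256r)$ when $P_i$ is not quiet.

(c) The two expressions inside the absolute values equal $2\sqrt{sr}\,(p_i(t_0),\omega)$ and $-2\sqrt{sr}\,(v,\omega)$. At time $t_0$ we have $\sqrt{s_0}\|v\|\le M$ and $\|z-x_i\|^2/s_0\le M^2+g_i$. Therefore $\sqrt{s_0}\|p_i\|\le2M+\sqrt{g_i}$ at that time. The estimates follow from $m\le r\le M^2$ and $g_i\ge g_i(t_0)\ge m$.
\end{proof}

\begin{lemma}\label{esc}
Assume \eqref{start}, and let the index set $K$ contain all but at most $d$ of the pursuers. Then the evader can guarantee a payoff of at least
\[
 c\,m^2\sqrt{s_0}\,\exp\Big(-512\,r\sum_{i\in K}\frac1{g_i(t_0)}\Big),
\]
where $c>0$ depends only on $M$.
\end{lemma}

\begin{proof}
The evader runs to $z$ until the first time at which $\chi\le1/16$ and all $P_i$, $i\in K$, are quiet. By Lemma \ref{run}(b), at that time
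\[
 \tau\le2\log(48M^2/m)+1+1024\,r\sum_{i\in K}1/g_i(t_0).
\]
There is a unit vector $e$ with $(p_i,e)\ge0$ for all $i\notin K$: take it orthogonal to all but one of these at most $d$ vectors, and choose its sign. By Lemma \ref{run}(c) there is $\ell\in(0,2)$ such that $\hat z=z+\sqrt{sr}\,\ell e$ satisfies $r(\hat z)=0$. The evader now runs to $\hat z$, which is admissible.

We have $g_i(\hat z)\ge g_i/2$ for $i\in K$ by Lemma \ref{run}(c), and $g_i(\hat z)\ge g_i$ for $i\notin K$ by \eqref{aff}. Hence $\|\hat z-x_i\|^2\ge s(E_i+m/2)$ for all $i$. Since $P_i$ can travel at most $\sqrt{sE_i}$, it misses $\hat z$ by at least $\sqrt s\,m/(4\sqrt{M^2+1})$.
\end{proof}

We turn to the pursuers. The next lemma lets them replace the evader by a fictitious one which has no bursts of speed.

\begin{lemma}\label{tame}
There is a nonanticipative map $v\mapsto\tilde v$ between admissible controls of the evader on $[t_0,\theta]$ with the following property. The motion $\tilde y$ and the energy $\tilde E$, started from $y(t_0)$ and $E(t_0)$, satisfy $\tilde y(\theta)=y(\theta)$ and $s\|\tilde v\|^2\le\tilde E$.
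\end{lemma}

\begin{proof}
The balls $G(t)=\{z:r(z)\ge0\}$ decrease with $t$ and contain $y(\theta)$. Let $\pi(t)$ be the point of $G(t)$ nearest to $y+sv$, and solve $\dot{\tilde y}=\tilde v=(\pi-\tilde y)/s$ on $[t_0,\theta)$.

Let $z\in G(t)$. At all earlier times $\|\pi-z\|\le\|y+sv-z\|$. By \eqref{der}, the function $\tilde r$ of the fictitious evader therefore satisfies $\tilde r(z)\ge r(z)\ge0$ at time $t$. Taking $z=\pi(t)$ gives $s\|\tilde v\|^2\le\tilde E$. Taking $z=y(\theta)$ gives $\|y(\theta)-\tilde y(t)\|^2\le sE(t_0)$, which tends to $0$.
\end{proof}

\begin{lemma}\label{hold}
For each $\eps\in(0,1)$ there is $\delta>0$ with the following property. Suppose that at time $t_0$ we have $E>0$ and $y-x_i=\sqrt{s_0}\,q_i\nu_i$ for $i=0,\dots,d$, where $q_i>0$ and, for some $k\in(0,4]$,
\begin{equation}\label{frame}
 \|\nu_i\|\le1,\qquad\sum_i\nu_i=0,\qquad
 \Big(\sum_i|(\nu_i,\omega)|\Big)^2\ge k\|\omega\|^2\quad(\omega\in\R^d).
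\end{equation}
Suppose also that a vector $v_0$ and a number $L_1$ satisfy, at time $t_0$,
\[
 s_0\|v_0\|^2\le\delta^2E,\qquad g_i(y+s_0v_0)\le L_1q_i^2,\qquad
 \frac1\delta\le L_1\le L_0:=\frac{(1-\eps)kE}{L_1(\sum_iq_i)^2}.
\]
Then the pursuers can guarantee a payoff of at most $2\sqrt{s_0E(t_0)}\exp(-2(L_0-L_1))$.
\end{lemma}

\begin{proof}
By Lemma \ref{tame} we may assume $s\|v\|^2\le E$. Then $E/s$ is nondecreasing, so $E>0$ and $s\|v_0\|^2\le\delta^2E$ for all $t<\theta$. Put
\[
 \omega=\sqrt s\,(v-v_0),\qquad a_i=(\nu_i,\omega),\qquad H=(1-\delta)E-s\|v_0\|^2/\delta .
\]
Since $\|v-v_0\|^2\ge(1-\delta)\|v\|^2-\|v_0\|^2/\delta$, for small $\delta$ we have
\begin{equation}\label{H}
 (1-2\delta)E\le H\le E,\qquad -H'\le\|\omega\|^2\le2H .
\end{equation}

\emph{The strategy.} For $0\le\tau\le T=4(L_0-L_1)$ let
\[
 L=\min\{L_1\exp\tau,\ L_0-\tau/4\},\qquad b=1+L'/L .
\]
Then $L_1\le L\le L_0$ and $1-\delta/4\le b\le2$. Pursuer $P_i$ uses $u_i=v+\psi_i\nu_i/\sqrt s$, where $\psi_i$ is the larger root of
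\begin{equation}\label{quad}
 \psi_i^2+2(a_i+Lq_i)\psi_i=bLq_i^2 .
\end{equation}
This keeps $y-x_i=\sqrt s\,q_i\nu_i$, with $q_i'=q_i/2-\psi_i$. The root is Lipschitz in $q_i$, so the motion is well defined. The function $D_i=E-E_i+2(y-x_i,v_0)$ satisfies
\[
 D_i'=s\big(\|u_i-v_0\|^2-\|v-v_0\|^2\big)\le2a_i\psi_i+\psi_i^2=(Lq_i^2)' .
\]
By \eqref{aff}, $D_i\le Lq_i^2$ at $\tau=0$, and hence at all later times.

If some $q_i$ reaches $0$, then $x_i=y$ and $E_i\ge E$. From then on $P_i$ copies the evader, the others stop, and the payoff is $0$. If no $q_i$ reaches $0$, all pursuers stop at $\tau=T$. It remains to study the motion while all $q_i$, and so all $\psi_i$, are positive.

\emph{The main estimate.} Put $Q=\sum q_i$, $\Psi=\sum\psi_i$ and $S=LQ^2$. We claim that
\begin{equation}\label{inv}
 LS\le(1-\eps/2)\,kH .
\end{equation}
Let $\mu\in(0,b/2)$ solve $\mu^2+2L\mu=bL$. Put $\alpha_i=\psi_i-\mu q_i$ and $\beta_i=\psi_i+(2L+\mu)q_i$. Then \eqref{quad} reads $\alpha_i\beta_i/\psi_i=-2a_i$, and these numbers sum to zero. Multiply the identity
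\[
 (2L+\mu)\alpha_i+\mu\beta_i=2(L+\mu)\psi_i
\]
by $\alpha_i/\psi_i$, or by $\beta_i/\psi_i$, and sum over $i$. This gives
\[
 \sum\frac{\alpha_i^2}{\psi_i}=\frac{2(L+\mu)}{2L+\mu}\sum\alpha_i,\qquad
 \sum\frac{\beta_i^2}{\psi_i}=\frac{2(L+\mu)}{\mu}\sum\beta_i .
\]
In particular $Y:=\Psi/Q-\mu\ge0$. By \eqref{frame} and the Cauchy--Schwarz inequality,
\[
 k\|\omega\|^2\le\Big(\sum|a_i|\Big)^2\le\frac{(L+\mu)^2}{bL}\,Q^2\,Y\,(Y+2L+2\mu).
\]
If $Y\le1$, the right side is at most $(1+O(\delta))\,2YLS$. So, for small $\delta$, we have $2Y\ge\|\omega\|^2/H$ as long as \eqref{inv} holds. If $Y\ge1$, the same inequality follows from \eqref{H}. Moreover,
\[
 (\log S)'=b-2\Psi/Q=\mu^2/L-2Y .
\]
Thus $(\log(S/H))'\le b^2/(4L)$ as long as \eqref{inv} holds. We have $b=2$ while $L$ increases and $b\le1$ afterwards, so
\[
 \int_0^\tau\frac{b^2}{4L}\le\frac1{L_1}+\log\frac{L_0}{L(\tau)} .
\]
Consequently, for small $\delta$,
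\[
 \frac{LS}{H}\le\exp(\delta)\,L_0\,\frac SH\Big|_{\tau=0}
 \le\frac{\exp(\delta)(1-\eps)k}{1-2\delta}<(1-\eps/2)k .
\]
This bound holds at $\tau=0$ and is strictly stronger than \eqref{inv}. By continuity, \eqref{inv} never fails.

\emph{Admissibility and payoff.} From \eqref{inv} we get $S\le4\delta E$ and $Q\le2\delta\sqrt E$. Therefore
\[
 E-E_i\le S+2Q\sqrt s\,\|v_0\|\le(4\delta+4\delta^2)E<E,
\]
so no pursuer runs out of energy. If the pursuers stop at $\tau=T$, the payoff is at most $\sqrt s\,(Q+\sqrt E)\le2\sqrt{sE}$, where $s=s_0\exp(-T)$.
\end{proof}

\section{Main Result}

We return to the game \eqref{game}. Let $Z$ be the set of points every neighbourhood of which meets $G_n$ for infinitely many $n$. It is closed, and it is empty for a finite group. Define
\begin{equation}\label{crit}
 F(z)=\frac{\|z-y_0\|^2}{\theta}+\sup_{i\in I}\Big(\rho_i^2-\frac{\|z-x_{i0}\|^2}{\theta}\Big)_+,
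 \qquad \sigma_*^2=\inf_{z\notin Z}F(z).
\end{equation}
Here the supremum is $0$ if $I=\emptyset$, and $\sigma_*=\infty$ if $Z=\R^d$.

\begin{theorem}\label{thmA}
For any finite or countable group of pursuers in $\R^d$, with arbitrary initial positions and resources, $\Gamma=0$ if and only if $\sigma\le\sigma_*$. If the group is finite and $\sigma\le\sigma_*$, the pursuers can ensure that $x_i(\theta)=y(\theta)$ for some $i\in I$.
\end{theorem}

In a finite group, pursuers with geometric constraints have no effect on $\sigma_*$. For instance, $\Gamma>0$ against a single such pursuer, however fast. So when $J\ne\emptyset$, the equality $\Gamma=\gamma$ can fail even under (A).

The second theorem concerns the following situation.

\medskip
\textbf{Assumption (B).} \textit{The group is finite, $0,\dots,d\in I$, and $y_0$ is an interior point of the simplex with vertices $x_{00},\dots,x_{d0}$. There are $z_*\in\R^d$ and $r_*>0$ such that $\rho_i^2-\|z_*-x_{i0}\|^2/\theta$ equals $r_*$ for $i=0,\dots,d$ and is less than $r_*$ for all other $i\in I$.}
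\medskip

The point $z_*$ is the radical centre of the balls $G_0,\dots,G_d$, and $r_*>0$ says that it lies inside them. Thus (B) is an open condition on the data. Let $\lambda_0,\dots,\lambda_d>0$ be the barycentric coordinates of $y_0$, and put $\Lambda=\sum1/\lambda_i$. Bounding the supremum in \eqref{crit} below by the $\lambda$-average of the terms $i=0,\dots,d$, without positive parts, gives a constant lower bound for $F$. It is attained at $z_*$, so
\[
 \sigma_*^2=F(z_*)=\sum_{i=0}^d\lambda_i\Big(\rho_i^2-\frac{\|x_{i0}-y_0\|^2}{\theta}\Big).
\]

\begin{theorem}\label{thmB}
Under the assumption (B), as $\sigma\downarrow\sigma_*$ with the other data fixed,
\[
 4+\frac4d-o(1)\ \le\ \frac{\Lambda(\sigma^2-\sigma_*^2)}{r_*}\,\log\frac1\Gamma\ \le\ 8+o(1).
\]
In particular, for $d=1$,
\[
 \Gamma=\exp\Big(-\frac{(8+o(1))\,\lambda_0\lambda_1r_*}{\sigma^2-\sigma_*^2}\Big).
\]
\end{theorem}

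The proof of Theorem \ref{thmB} needs one more lemma, which tells the evader when to change its target. The point $t_1$ in its proof comes from the equality case of Le Cam's inequality between Hellinger affinity and total variation.

\begin{lemma}\label{jump}
For each $\eps\in(0,1)$ there is $\delta=\delta(\eps,d)\in(0,1)$ with the following property. Let $w_0,\dots,w_d>0$ have sum $1$, and let $\nu_i\in\R^d$ satisfy $\sum w_i\|\nu_i\|^2\le1-\eps$. Then there is $\omega\in\R^d$ such that $1-\|\omega\|^2\ge\delta$, $1+(\nu_i,\omega)/w_i\ge\delta$ for all $i$, and
\[
 \Big(\sum_iw_i\sqrt{1+(\nu_i,\omega)/w_i}\Big)^2\ge(1+\delta)(1-\|\omega\|^2).
\]
\end{lemma}

\begin{proof}
Let $a=\eps/(2d+2)$. Some index, say $0$, has $w_0(1-\|\nu_0\|^2)\ge2a$. Hence $w:=w_0\ge a$ and $\|\nu_0\|\le1-a$. The $d$ homogeneous equations $(\nu_i,e)=\beta w_i$, $1\le i\le d$, have a solution $(e,\beta)$ with $\|e\|=1$. Put $\alpha=(\nu_0,e)/w$ and
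\[
 f(t)=w\sqrt{1+\alpha t}+(1-w)\sqrt{1+\beta t}.
\]
We take $\omega=te$. We need $1-t^2$, $1+\alpha t$, $1+\beta t$ and $f(t)^2/(1-t^2)-1$ to be at least $\delta$.

If $w\ge1-a/2$, then $|\alpha|\le1-a/2$. Choose $t$ with $\beta t\ge0$ and $1-t^2=a/4$. Then $1+\alpha t\ge a/2$ and $f(t)^2\ge a/2$, which suffices.

If $w\le1-a/2$ and $|\beta|\ge32a^{-3}$, choose $|t|=a/2$ with $\beta t>0$. Then $1+\alpha t\ge1/2$ and $f(t)\ge2$, which again suffices.

The remaining triples $(w,\alpha,\beta)$ lie in the compact set given by $a\le w\le1-a/2$, $w|\alpha|\le1-a$ and $|\beta|\le32a^{-3}$. So it is enough to find, for each triple in this set, a number $t$ that makes the four quantities positive.

If $w\alpha+(1-w)\beta\ne0$, a small $t$ of suitable sign works. Otherwise put $b=w\alpha=-(1-w)\beta$, so that $|b|<1$. If $b=0$ or $w=1/2$, then $f(t)^2=1-b^2t^2+O(t^4)$, and a small $t\ne0$ works. In the last case let $t_1=(1-2w)/b$. Both radicands are positive on the closed segment from $0$ to $t_1$, and
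\[
 f(t_1)^2=4w(1-w)=1-b^2t_1^2>1-t_1^2 .
\]
Take $t=t_1$ if $|t_1|<1$. If $|t_1|\ge1$, take $t$ on that segment with $|t|<1$ close enough to $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmA}]
At time $0$ we have $\sigma^2-F(z)=\min\{r(z),\inf_{i\in I}g_i(z)\}$.

Let $\sigma\le\sigma_*$, and let $z\notin Z$ be an interior point of $G$. Then $r(z)>0$, so $\inf_ig_i(z)\le0$. Only finitely many $G_i$ contain $z$, and $g_i(z)>r(z)$ for the others. Hence $z\in X_i\cap G_i$ for some $i\in I$.

For $\eps>0$ the compact set $G^\eps=\{z\in G:\dist(z,Z)\ge\eps\}$ meets only finitely many $G_i$. Let these pursuers use Lemma \ref{par}. Their closed sets $X_i$ cover $G^{2\eps}$, because each of its points is a limit of interior points of $G$ lying in $G^\eps$. For a finite group $G^{2\eps}=G$, and capture is exact. In general $G\setminus G^{2\eps}$ lies within $3\eps$ of a finite subset of $Z$. By the definition of $Z$, we can send distinct unused pursuers to within $\eps$ of the points of that subset. Thus $\Gamma\le4\eps$, and so $\Gamma=0$.

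Let $\sigma>\sigma_*$. Choose $z\notin Z$ with $F(z)<\sigma^2$, and $a>0$ such that $B(z,2a)$ meets only finitely many $G_n$. Call those pursuers near. The evader runs to $z$ until a time $t_0$ such that $2\sigma\sqrt{s_0}\le a$ and $\rho_j^2s_0\le r(z)/2$ for all near $j\in J$. Whatever it does later, it ends in $B(z,a)$. So the other pursuers miss it by at least $a$.

From $t_0$ on, a near pursuer $P_j$, $j\in J$, obeys an integral constraint with $E_j(t_0)=\rho_j^2s_0$. With this energy $g_j(z)\ge r(z)/2$. For $i\in I$ the number $g_i(z)>0$ has not decreased. Lemma \ref{esc}, applied to the near pursuers, gives $\Gamma>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
Put $\eta=\sigma^2-\sigma_*^2$ and $\Phi_*=r_*/(\Lambda\eta)$, and fix $\eps\in(0,1)$. The positive constants $c$ and $C$ may depend on $\eps$ and on the fixed data. They, and all $O$ and $o$ terms, are uniform in the opponent's controls as $\eta\downarrow0$. The index $i$ now runs over $0,\dots,d$, and all other pursuers are called secondary. At time $0$,
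\[
 r(z_*)=r_*+\eta,\qquad g_i(z_*)=\eta,\qquad\sum\lambda_ip_i=0,
\]
and up to a factor this is the only linear relation among the $p_i$.

\medskip
\emph{The evader's strategy.} Since $\sum\lambda_i/(\Lambda\lambda_i^2)=1$, by \eqref{aff} there is a point $z=z_*+O(\eta)$ with $g_i(z)=\eta/(\Lambda\lambda_i^2)$. This is the evader's first target. For the current target define
\[
 N=\sum\sqrt{g_i},\qquad w_i=\sqrt{g_i}/N,\qquad\Phi=r/N^2 .
\]
Initially $\Phi=(1+o(1))\Phi_*$, and $\Phi$ does not increase during a run. The evader first runs to $z$ until $\rho_j^2s\le r_*/4$ for all $j\in J$. As in the preceding proof, we then treat all constraints as integral ones. At this time
\begin{equation}\label{low}
 r\ge c,\qquad g_i\ge c\eta,\qquad g_j\ge c\quad\text{for every secondary }P_j .
\end{equation}

Play continues in rounds. Each round starts with \eqref{low} and consists of a run to the current target. We measure $\tau$, $\xi_i$ and $\chi$ from its start. By \eqref{low}, $\chi=O(\eta)$ for $\tau\ge\tau_1:=4\log(1/\eta)$. Put $\nu_i=2\sqrt r\,w_i\xi_i/g_i$. The round ends at the first time when one of the following holds.
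\begin{enumerate}
\item[(i)] $\Phi\le\eps\Phi_*$.
\item[(ii)] $\tau\ge\tau_1$, all secondary pursuers are quiet, and $\sum w_i\|\nu_i\|^2\le1-\eps$.
\end{enumerate}
The weights $h_i=r/(N^3\sqrt{g_i})$ are nonincreasing, and $-\Phi'=\sum h_ig_i'$. By Lemma \ref{run}(a),
\[
 \Phi(0)-\Phi(T)\ge\frac14\int_0^T\sum h_i\|\xi_i\|^2d\tau=\frac1{16}\int_0^T\sum w_i\|\nu_i\|^2d\tau .
\]
By Lemma \ref{run}(b), the secondary pursuers are quiet outside a set of measure at most $C$. So the round ends, and its length $T$ satisfies
\begin{equation}\label{len}
 T\le\tau_1+C+\frac{16}{1-\eps}\big(\Phi(0)-\Phi(T)\big).
\end{equation}

If (i) does not hold at the end of the round, the evader takes $\omega$ from Lemma \ref{jump}. It starts a new round with the target $\hat z=z+\sqrt{sr}\,\omega$. By Lemma \ref{run}(c),
\[
 g_i(\hat z)=g_i\Big(1+\frac{(\nu_i,\omega)}{w_i}+O(\eta)\Big),\qquad
 r(\hat z)=r\big(1-\|\omega\|^2+O(\eta)\big),
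\]
and $g_j(\hat z)\ge g_j/2$ for secondary $P_j$. For small $\eta$, this divides $\Phi$ by at least $1+\delta/2$ and preserves \eqref{low} with $c\delta/2$ in place of $c$. Hence (i) occurs within a number of rounds bounded in terms of $\eps$ and $d$, and the constants can be fixed in advance for all rounds. By \eqref{len}, the total logarithmic time spent is at most $(16/(1-\eps)+o(1))\Phi_*$.

When (i) occurs, the largest $g_i$ satisfies $r/g_i\le(d+1)^2\eps\Phi_*$. Apply Lemma \ref{esc}, with $K$ consisting of this pursuer and the secondary ones. We obtain
\[
 \log\frac1\Gamma\le\Big(\frac8{1-\eps}+512(d+1)^2\eps+o(1)\Big)\Phi_* .
\]
Since $\eps$ is arbitrary, the right inequality of the theorem follows.

\medskip
\emph{The pursuers' strategy.} Only $P_0,\dots,P_d$ move. They will either capture the evader or reach a position to which Lemma \ref{hold} applies.

Let $e_0,\dots,e_d$ be the unit vertices of a regular simplex centred at $0$. There is an invertible linear map $A$ with $Ap_i(0)=e_i/\lambda_i$. After reflecting the simplex if necessary, $\det A>0$. Fix a smooth path of invertible maps from the identity to $A$. Put
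\[
 s_0=\eta^{3/2},\qquad t_0=\theta-s_0,\qquad\kappa=\eta^{3/4}.
\]
Let $A_t$ be the identity for $t\le t_0-s_0$, and let it traverse the path at uniform rate on $[t_0-s_0,t_0]$. Then $\Omega=\dot A_tA_t^{-1}$ vanishes before this interval, and $s\|\Omega\|\le C$.

Define a moving point $z(t)$, with $z(0)=z_*$, and the motion of the pursuers by
\[
 \dot z=(1-\kappa)s\,\Omega^{T}\zeta,\qquad \dot p_i=\Omega p_i+\frac{\kappa\zeta}{s},
 \qquad\text{where }\zeta=v-\bar v,\quad\bar v=\frac{z-y}{s}.
\]
By \eqref{aff}, this is the strategy $u_i=v+p_i-s\Omega p_i-\kappa\zeta$. It is used until time $t_0$ or until $W(t)=\int_0^t\|\zeta\|^2$ reaches $2\eta^{1/4}$, whichever comes first.

During this phase $\int_0^t\|\zeta\|/s\le\sqrt{W/s_0}$. Since $\frac d{dt}(A_t^{-1}p_i)=\kappa A_t^{-1}\zeta/s$ and $\kappa=\sqrt{s_0}$, we get
\begin{equation}\label{shape}
 A_t^{-1}p_i(t)=p_i(0)+O(\sqrt W)=p_i(0)+o(1).
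\end{equation}
So the $p_i$ stay bounded, and $0$ stays in their convex hull. By \eqref{aff} and \eqref{der},
\[
\begin{split}
 \frac d{dt}g_i(z(t))&=\|(1-\kappa)\zeta-s\Omega p_i\|^2-\|\zeta\|^2+2(p_i,\dot z)\\
 &=-(2\kappa-\kappa^2)\|\zeta\|^2+s^2\|\Omega p_i\|^2 .
\end{split}
\]
Therefore
\begin{equation}\label{gain}
 g_i(z(t))\le\hat\eta-\kappa W(t),\qquad\text{where }\hat\eta=\eta+Cs_0=(1+o(1))\eta .
\end{equation}
Also $\dot{\bar v}=(\dot z-\zeta)/s$ and $\|\dot z\|\le C\|\zeta\|$, so $\|\bar v\|\le C(1+\sqrt{W/s_0})$. Furthermore $\int\|\dot z\|\le C\sqrt{s_0W}$ and $\frac d{dt}r(z(t))=-\|\zeta\|^2-2(\bar v,\dot z)$. It follows that
\begin{equation}\label{res}
 \sqrt{s_0}\,\|\bar v\|=o(1),\qquad r(z(t))=r_*+o(1).
\end{equation}
In particular $E_i\ge r(z)-g_i(z)>0$, so the strategy is admissible.

Suppose that $W$ reaches $2\eta^{1/4}$. Then all $g_i(z)$ are negative by \eqref{gain}. Since $0$ is in the convex hull of the $p_i$, the half-spaces $X_i$ cover $\R^d$. Lemma \ref{par} gives payoff $0$.

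Otherwise consider the position at time $t_0$. By \eqref{shape} there are numbers $\hat\lambda_i=\lambda_i+o(1)$ such that the vectors $\nu_i=\hat\lambda_ip_i=e_i+o(1)$ have sum $0$ and norm at most $1$. Real numbers $a_i$ with sum $0$ satisfy $(\sum|a_i|)^2\ge2\sum a_i^2$, and $\sum(e_i,\omega)^2=(1+1/d)\|\omega\|^2$. Hence \eqref{frame} holds with $k=2+2/d-o(1)$. Put $q_i=\sqrt{s_0}/\hat\lambda_i$, so that $y-x_i=\sqrt{s_0}\,q_i\nu_i$.

Define $L_1$ by $\sum\hat\lambda_i(L_1q_i^2-\hat\eta)=0$. Then
\[
 L_1=\frac{1+o(1)}{\Lambda\sqrt\eta},\qquad L_1\Big(\sum q_i\Big)^2=(1+o(1))\Lambda\eta .
\]
By the choice of $L_1$, the system $2(p_i,\hat z-z)=L_1q_i^2-\hat\eta$ has a solution $\hat z=z+O(\eta)$. By \eqref{gain}, $g_i(\hat z)\le L_1q_i^2$. Put $v_0=(\hat z-y)/s_0$. From \eqref{res} we get $\sqrt{s_0}\|v_0\|=o(1)$ and $E(t_0)=r_*+o(1)$.

Thus Lemma \ref{hold} applies for small $\eta$, with $L_0=(1-\eps+o(1))(2+2/d)\Phi_*$ and $L_1=o(L_0)$. It gives
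\[
 \log\frac1\Gamma\ge(1-\eps-o(1))\Big(4+\frac4d\Big)\Phi_* .
\]
Since $\eps$ is arbitrary, the left inequality follows. For $d=1$ the two bounds agree, and $\Lambda=1/(\lambda_0\lambda_1)$.
\end{proof}

\begin{corollary}
Under the assumption (B), the function $\sigma\mapsto\Gamma$ is not semialgebraic, and $\gamma=0<\Gamma$ for all $\sigma>\sigma_*$ sufficiently close to $\sigma_*$.
\end{corollary}

\begin{proof}
On a small interval to the right of $\sigma_*$, a nonnegative semialgebraic function either vanishes identically or exceeds a power of $\sigma-\sigma_*$ \cite[Chapter 2]{bcr}. By Theorem \ref{thmB}, $\Gamma$ is positive there and decays faster than every power. The function $\sigma\mapsto\gamma$ is semialgebraic by the Tarski--Seidenberg theorem. Also $\gamma\le\Gamma$, because the evader can run to any point of $G$. Hence $\gamma$ vanishes on such an interval.
\end{proof}

\begin{example}
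Let $\theta=1$ and $y_0=0$. Place $d+1$ pursuers with integral constraints and $\rho_i=5$ at the vertices of a regular simplex, at distance $3$ from the origin. Then (B) holds with $z_*=0$, $r_*=16$ and $\Lambda=(d+1)^2$. In every dimension, the pursuers can force capture at time $1$ if and only if $\sigma\le4$.

For $d=1$ their attainability domains cover $[-8,8]$, so $\gamma=0$ for all $\sigma\le8$. The value, however, is positive for all $\sigma>4$, and
\[
 \Gamma=\exp\Big(-\frac{4+o(1)}{\sigma-4}\Big)\qquad\text{as }\sigma\downarrow4 .
\]
For $d=2$, Theorem \ref{thmB} gives
\[
 \frac43-o(1)\le(\sigma-4)\log\frac1\Gamma\le\frac{16}9+o(1).
\]
\end{example}

\medskip
{\bf Conclusion.}
For an evader with an integral constraint in $\R^d$, we have found all positions and resources for which the fixed duration game has value zero, without Assumption (A). Under the encirclement condition (B) the value leaves zero exponentially slowly. We have found the coefficient in the exponent exactly for $d=1$ and within the factor $2d/(d+1)$ in general. We have not determined the exact coefficient for $d\ge2$, the value far above the threshold, or the threshold for arbitrary countable groups in $\ell_2$.

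\end{document}
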